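\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,sectsty}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{obs}{{\sc Observation}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\par\medskip}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont\scshape}

\begin{document}
\title{{\sc Matching of Likes: Disclosure and Depth of Reasoning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many reports must firms see for the threat of blocking to sustain assortative matching? We use the model of Dimitrov and Majumdar (2025), with $n\ge3$ workers, $L$ possible types, and no ties among types or reports. Round by round, firms discard explanations in which some worker makes a misreport that would be blocked at the type assignment in question. Suppose each firm sees its own worker's report and the next $d$ reports. For fixed $n$, the number of rounds needed to eliminate all profitable misreports is of order $L$ if $d<n/2$, at most $n+d-1$ if $\binom{n-d}{2}\le n-3$, and of order $\sqrt L$ in all other cases. With a continuum of types, elimination succeeds only in the bounded case, which requires $d$ to be at least about $n-\sqrt{2n}$. We also consider all anonymous rules that disclose a selection of the reports. If the number of rounds is to stay bounded in $L$, the largest number of lower reports that can be withheld at every profile, summed over firms, is $\frac23n^{3/2}+O(n)$ out of $\binom n2$.
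\end{abstract}

\section{Introduction}

Dimitrov and Majumdar (2025), henceforth DM, study a clearinghouse that sorts workers among firms on the basis of unverified reports. There are no transfers. Each firm learns the type of the worker it receives, and it forms a blocking pair only with a worker whom it is certain to prefer. A misreport is deterred if it provokes a block. DM show that misreports can be deterred when each firm is told its entire \textit{lower contour set} of reports, and they give an example in which telling a firm only its own worker's report is not enough.

We ask \textit{how far down the list of reports a firm has to see}. The question is tied to how long the firm has to think. DM's positive result is proved by an induction on the rank of the misreporting worker. At each step, the cheated firm discards the type assignments at which its own worker's misreport is already known to fail. We let the firm apply this inference to every worker. This defines an elimination procedure for any announcement rule, and we call the number of rounds it takes the \textit{depth} of the rule. DM's argument shows that lower contour set announcements have depth at most $n-1$ in a market with $n$ workers, whatever the number $L$ of possible types.

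Two conventions are in force throughout. As in DM's first theorem, neither types nor reports coincide. As in their updating assumption and their induction, a misreport is assessed at a given type assignment, so that it carries information about the types of the other workers.

Our first result concerns the rule that shows each firm its own worker's report and the next $d$ reports. The cases $d=n-1$ and $d=0$ are the two private mechanisms of DM. Theorem \ref{T1} determines the order of the depth in $L$ for every $d$ and every $n\ge3$. There are exactly three regimes: the depth is linear in $L$, of order $\sqrt L$, or bounded. With 100 workers, for instance, it is linear for $d\le49$, of order $\sqrt L$ for $50\le d\le85$, and bounded for $d\ge86$. In general it is bounded if and only if $\binom{n-d}2\le n-3$. The same inequality decides whether the procedure succeeds at all when types form an open interval.

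Our second result lets the designer choose which reports to show to which firm, as an arbitrary function of the set of reports. The firms' strict lower contour sets contain $\binom n2$ reports in total. Theorem \ref{T2} shows that, at bounded depth, the largest number of these that can be withheld at every profile is $\frac23n^{3/2}+O(n)$. Thus DM's lower contour sets can be reduced, but only by a vanishing fraction. If the announcement must be public, the corresponding answer is a single report.

\subsection{Two Examples}

Both examples have three firms and three workers. We list workers in decreasing order of their reports.

\begin{example}\label{E1}{\rm
Let the possible types be $1,\dots,5$ and let all reports be announced. Suppose the reports are $(5,4,3)$ and the types are $(2,4,3)$. The best firm sees that its worker has misreported and infers that someone else is better. It cannot yet say who. The types might be $(2,1,3)$ or $(2,4,1)$, and in both cases every misreport would be profitable if made alone. So there is no block in the first round.

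The first round does dispose of all misreports by second-ranked workers. After such a misreport, the lowest report is below the misreporting worker's type, so the firm has only one candidate. Now, at any assignment that made the firm hesitate above, its own worker is second-ranked. These assignments are discarded, and the firm blocks in the second round.}
\end{example}

\begin{example}\label{E2}{\rm
Let the possible types be $1,\dots,L$ and let each firm see only its own worker's report. Suppose a worker of type $x$ reports $x+3$ and overtakes truthful workers of types $x+2$ and $x+1$. Her firm cannot approach the third worker, who might be a truthful worker of type $x-1$. Nor can it approach the second worker, who might have type $x-1$ and have reported $x+2$, with the third worker being of type $x+1$. This suspected misreport is the original one shifted down by one unit. So the misreport at $x$ is protected for as long as the one at $x-1$ stands. At $x=1$ the firm blocks at once, and elimination then climbs the type space one step at a time.}
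\end{example}

\subsection{Related Literature}

The closest work is DM, from which we take the model, the blocking notion, and the induction on ranks used in Step 1 of Proposition \ref{Pbounded}. They do not consider intermediate amounts of disclosure or count rounds. Their negative result for $d=0$ (their Proposition 3) lets a firm entertain a second worker's misreport without asking whether that misreport would itself be blocked. Once the firm does ask, the mechanism works for every finite type space, although slowly, and it still fails on a continuum.

Iterated elimination was brought to matching with incomplete information by Liu et al.\ (2014), and Pomatto (2022) gives it a forward-induction foundation. Those papers have transfers and determine which matching outcomes are stable, whereas we eliminate reports to a mechanism. Bikhchandani (2017) studies stability and a centralized mechanism without transfers. Chakraborty et al.\ (2010) show that the existence of stable mechanisms depends on what participants observe. The argument in Example \ref{E2} resembles the unraveling of Grossman (1981) and Milgrom (1981).

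The concern that a mechanism may need too many rounds of elimination goes back to the comment of Glazer and Rosenthal (1992) on Abreu and Matsushima (1992). Saran (2016) studies implementation under bounded depths of rationality. Segal (2007) and Gonczarowski and Thomas (2022) measure the information needed to verify a matching. In our setting the disclosed data may themselves be false, and this is the source of the lower bounds. Hu and Li (2026) study vertical assignment when the designer can verify reports at a cost.

Section 2 sets out the model. Section 3 treats windows of consecutive reports, Section 4 treats general disclosure rules, and Section 5 concludes. The main proofs are in the Appendix.

\section{Preliminaries}

There are $n\ge3$ firms $i_1,\dots,i_n$ and a set $J$ of $n$ workers. Every worker prefers $i_k$ to $i_{k+1}$, every firm prefers workers of higher type, and everyone prefers being matched to being unmatched.

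\medskip\noindent
\textsc{Types and Reports:} Unless stated otherwise, the set of types is $T=\{1,\dots,L\}$ with $L>n$. Let $\mathcal W$ be the set of injective maps $J\to T$. Both the type assignment $w$ and the report profile $r$ belong to $\mathcal W$. We write $r_1>\dots>r_n$ for the ordered reports. The worker who reports $r_b$ is in \textit{position} $b$, and the assortative matching $\sigma^A(r)$ assigns her to $i_b$. When the matching is understood, $w_b$ denotes her type.

\medskip\noindent
\textsc{Announcements:} Firm $i$ observes the matching, the type of its own worker, and an announcement $\alpha_i(r)$. The rule $\alpha$ is commonly known. It is \textit{positional} if there are fixed sets $S_k\subseteq\{1,\dots,n\}$ with $\alpha_{i_k}(r)=\{r_b\mid b\in S_k\}$. The positions in $S_k$ are \textit{shown} to $i_k$ and the others are \textit{hidden} from it.

\medskip\noindent
\textsc{Blocking:} Each firm has an information set, consisting of the type assignments it considers possible. Firm $i_k$ and the worker in position $\ell$ \textit{block} if $\ell>k$ and $w'_\ell>w'_k$ for every $w'$ in the information set of $i_k$.

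\begin{defn}
A \textbf{lie} is a triple $(j,w,t)$ with $j\in J$, $w\in\mathcal W$ and $t\in T\setminus w(J)$ such that $w(j)<w(j')<t$ for some worker $j'$. Its \textbf{origin} $p$ and \textbf{target} $k$ are
\[
p=1+|\{j'\mid w(j')>w(j)\}|,\qquad k=1+|\{j'\mid w(j')>t\}|.
\]
Its \textbf{class} is $(p,k)$. Thus classes are the pairs with $1\le k<p\le n$.
\end{defn}

A lie is a misreport that moves a worker from $i_p$ up to $i_k$ when everyone else is truthful. When discussing a lie we always write $x=w(j)$ for the liar's type and $r=(w_{-j},t)$ for the resulting report profile. Then $r_k=t$, and $r_b>x$ exactly when $b\le p$.

\subsection{Iterated Elimination}

A \textit{scenario} is a pair $(w',r')\in\mathcal W\times\mathcal W$ of types and reports. Given a set $Z$ of lies, it is \textit{$Z$-consistent} if every worker $j'$ either is truthful or has $(j',w',r'(j'))\in Z$. Several workers may lie in one scenario. As in DM, each lie is evaluated against truthful reports by the others.

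Let $\Pi^Z_i(w,r)$ be the set of assignments $w'$ that occur in some $Z$-consistent scenario giving firm $i$ the same observations as $(w,r)$.

\begin{defn}
Let $Z^0$ be the set of all lies. Let $Z^{s+1}$ consist of those lies in $Z^s$ for which $\sigma^A(r)$ is not blocked under the information sets $\Pi_i^{Z^s}(w,r)$. The \textbf{depth} $D(\alpha)$ is the least $s$ with $Z^s=\emptyset$, and is infinite if there is none.
\end{defn}

When a firm is shown its own worker's report, the sets $\Pi^{Z^s}_i$ satisfy DM's nontrivial updating condition. Finite depth also yields incentive compatibility in their sense. To see this, let each firm use the last nonempty set in the sequence $\Pi_i^{Z^0}\supseteq\dots\supseteq\Pi_i^{Z^{D(\alpha)}}$, with arbitrary beliefs if there is none. Then every lie is blocked and no truthful outcome is.

Fix a lie of class $(p,k)$ and a position $\ell$ with $k<\ell\le p$. An \textit{$\ell$-witness} for the lie is a scenario $(w',r')$ with
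\[
\sigma^A(r')=\sigma^A(r),\qquad \alpha_{i_k}(r')=\alpha_{i_k}(r),\qquad w'_\ell<w'_k=x.
\]

\begin{lemma}\label{Lwit}
A lie in $Z^s$ of class $(p,k)$ belongs to $Z^{s+1}$ if and only if it has a $Z^s$-consistent $\ell$-witness for each $\ell\in\{k+1,\dots,p\}$.
\end{lemma}

\begin{proof}
The scenario $(w,r)$ is $Z^s$-consistent, so $w$ lies in every firm's information set. Hence only pairs that block under complete information at $w$ can block. These consist of $i_k$ and a worker in a position $\ell\in\{k+1,\dots,p\}$. Such a pair fails to block exactly when a $Z^s$-consistent $\ell$-witness exists.
\end{proof}

Induction on $s$ gives the following tool for lower bounds.

\begin{obs}\label{O}{\rm
Let $F_0\supseteq F_1\supseteq\cdots$ be sets of lies such that every lie in $F_{s+1}$ has an $F_s$-consistent $\ell$-witness for each relevant $\ell$. Then $F_s\subseteq Z^s$ for all $s$. In particular, restricting types and reports to a subset of $T$ cannot increase the depth.}
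\end{obs}

If position $k$ is shown to $i_k$, then $j$ also reports $t$ in every witness. In a $Z$-consistent witness we therefore have $(j,w',t)\in Z$, and we call this the \textit{own lie} of the witness. Under a positional rule, a lie of class $(p,k)$ is \textit{located} if $p=n$ or position $p+1$ is shown to $i_k$.

\begin{lemma}\label{Lfacts}
Let $(w',r')$ be $Z$-consistent.
\begin{itemize}
\item[(a)] A liar in position $b$ has target at most $b$, and at least $b$ minus the number of liars in positions before $b$.
\item[(b)] If all lies in $Z$ have origin at least $q$, the workers with the $q-1$ highest types are truthful.
\item[(c)] If $(w',r')$ is an $\ell$-witness for a located lie of class $(p,k)$, all types above $x$ belong to positions in $\{1,\dots,p\}\setminus\{k,\ell\}$. Hence a lie made in position $k$ has origin less than $p$.
\end{itemize}
\end{lemma}

\begin{proof}
No type exceeds the corresponding report. So the types above $r'_b$ belong to positions before $b$, and they include the types of all truthful workers there. This gives (a). Part (b) restates the definition of origin. For (c), either $p=n$ or $r'_{p+1}=r_{p+1}<x$.
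\end{proof}

\section{Window Announcements}

For $0\le d\le n-1$, the \textit{window rule} $\alpha^d$ shows firm $i_k$ the positions $k,\dots,\min\{k+d,n\}$.

\begin{theorem}\label{T1}
Fix $n\ge3$ and $0\le d\le n-1$. Exactly one of the following cases applies, where asymptotic statements refer to $L\to\infty$.
\begin{itemize}
\item[(i)] If $2d<n$, then $D(\alpha^d)=\Theta(L)$.
\item[(ii)] If $2d\ge n$ and $\binom{n-d}2\ge n-2$, then $D(\alpha^d)=\Theta(\sqrt L)$.
\item[(iii)] If $\binom{n-d}2\le n-3$, then $D(\alpha^d)\le n+d-1$ for every $L$.
\end{itemize}
\end{theorem}

The middle case first occurs at $n=8$ and $d=4$. The proof is in Appendix \ref{A}, and we describe the ideas here.

DM's induction removes all lies by the $d$ best workers, which leaves $n-d$ potential liars. When $2d\ge n$, their lies can keep protecting one another only if some lie with a \textit{modest} target, $d+1$ or beyond, remains believable. Such a lie is hard to explain, because the cheated firm sees all the reports below its own. It must suppose that its worker ranks higher than she seems to, aimed for a better firm, and was pushed down by other liars. Her supposed lie needs an explanation in turn. Each successive explanation has one fewer liar available to do the pushing, so the total displacement is roughly the triangular number $\binom{n-d}{2}$. Comparing it with $n$ gives the threshold.

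The two growth rates reflect how quickly explanations use up the type space. With a short window, each round of doubt costs a bounded number of types, as in Example \ref{E2}. With $2d\ge n$, keeping a lie alive when $s$ rounds remain costs on the order of $s$ types. Surviving $s$ rounds therefore takes on the order of $s^2$ types.

\begin{cor}\label{C}
Let $T$ be an open interval and $n\ge3$. If $\binom{n-d}2\le n-3$, then $D(\alpha^d)\le n+d-1$. Otherwise some lies are never eliminated.
\end{cor}

\begin{proof}
The proof of Theorem \ref{T1}(iii) does not use finiteness of $T$. In the other cases, every $Z^s$ is nonempty by Theorem \ref{T1} and Observation \ref{O}. Increasing bijections of $T$ and relabelings of workers preserve the procedure and act transitively on each class. So each $Z^s$ is a union of classes, and the sequence is eventually constant.
\end{proof}

\section{General Disclosure Rules}

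An \textit{anonymous disclosure rule} is a rule for which each $\alpha_i(r)$ is a subset of the set $r(J)$ of reports and depends only on that set. Which positions are disclosed may vary with the values reported. All the announcement rules in DM's one-sided model are of this kind.

\subsection{Private Announcements}

The number of lower reports withheld at $r$ is
\[
H(\alpha,r)=|\{(k,b)\mid k<b\le n,\ r_b\notin\alpha_{i_k}(r)\}|.
\]
It equals $0$ for lower contour set announcements and $\binom n2$ for $\alpha^0$.

\begin{theorem}\label{T2}
Let $n\ge3$.
\begin{itemize}
\item[(a)] There is a positional rule that has depth at most $2n-2$ for every $L$ and satisfies $H(\alpha,r)\ge\frac23n^{3/2}-3n$ at every $r$.
\item[(b)] For every $s$ there is $L_0(n,s)$ such that, if $L\ge L_0(n,s)$, every anonymous disclosure rule of depth at most $s$ satisfies $H(\alpha,r)\le\frac23n^{3/2}+n$ at some $r$.
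\end{itemize}
\end{theorem}

The proof is in Appendix \ref{B}. Windows are far from optimal by this measure: the shortest window of bounded depth withholds only about $n$ reports in total. The rule in (a) hides about $\sqrt n$ reports from the best firm, fewer than the $\sqrt{2n}$ hidden by that window. This reduces the number of potential liars enough for reports to be hidden from almost every firm.

\subsection{Public Announcements}

A rule is \textit{public} if all firms receive the same announcement. DM's public mechanism announces all $n$ reports, and at bounded depth this can be improved by exactly one.

\begin{prop}\label{Ppublic}
Publicly announcing $\{r_2,\dots,r_n\}$ has depth at most $n-1$. If $L\ge L_0(n,s)$, every public anonymous disclosure rule of depth at most $s$ announces at least $n-1$ reports at some profile.
\end{prop}

This is also proved in Appendix \ref{B}.

\section{Concluding Remarks}

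Disclosure and reasoning are substitutes in this market. With finitely many types, a firm that reasons long enough needs no report but its own worker's. If the reasoning is to stay bounded as types become finer, an anonymous disclosure rule must, at some profiles, reveal almost all of the lower contour sets.

The results concern the procedure of Section 2, in which a lie is read as evidence that it is worthwhile at the actual type assignment. We have not treated coincident reports or tried to optimize the dependence on $n$ in Theorem \ref{T1}(i) and (ii). Theorem \ref{T2} does not cover rules that use workers' names or announce statistics such as rounded reports. We leave open how many messages such rules need at bounded depth.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{T1}}\label{A}

We prove three upper bounds and two lower bounds and then combine them. All rules in this section are positional. We use $\binom02=\binom12=0$.

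\subsection{Upper Bounds}

\begin{prop}\label{Plinup}
If each firm $i_k$ is shown position $k$, then $D(\alpha)\le(n-1)L$.
\end{prop}

\begin{proof}
Take a lie in $Z^{s+1}$ and a $Z^s$-consistent $(k+1)$-witness. Since $(j,w',t)$ is a lie, some position $b$ has $x<w'_b<t$. If $b<k$, the own lie has target at most $k-1$. Otherwise $b>k+1$, and
\[
r'_{k+1}>r'_b\ge w'_b>x>w'_{k+1}.
\]
Then the worker in position $k+1$ lies and has type below $x$. Her target is at most $k$, because types above her report can only belong to positions before $k$.

In both cases $Z^s$ contains a lie whose pair (target, type) is lexicographically smaller than $(k,x)$. The least such pair therefore rises strictly in each round, and it has at most $(n-1)L$ possible values.
\end{proof}

\begin{prop}\label{Pbounded}
Let $M$ and $m_1,\dots,m_{n-1}$ be integers with $0\le m_k\le M\le n-2$, and let each $i_k$ with $k<n$ be shown the positions $k,\dots,n-m_k$. Suppose that
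\begin{equation}\label{cond}
k+\max\left\{m_k,\ \binom M2-\binom{M-m_k}2\right\}<n-M\qquad\text{whenever }m_k>0.
\end{equation}
Then $D(\alpha)\le2n-M-2$, whether or not $T$ is finite.
\end{prop}

\begin{proof}
Put $q=n-M$.

\medskip\noindent\textsc{Step 1:} \textit{All lies in $Z^{q-2}$ have origin at least $q$.} A lie of origin $p<q$ is located, since $k<p+1\le n-m_k$. By Lemmas \ref{Lwit} and \ref{Lfacts}(c), the least origin rises in every round until it is at least $q$. It is at least $2$ initially.

\medskip\noindent\textsc{Step 2:} \textit{All lies in $Z^{n-1}$ have target at most $q-1$.} Define the nondecreasing function
\[
K(p)=q-1-\binom M2+\binom{p-q}2,\qquad q\le p\le n.
\]
Since $K(n)=q-1$, it suffices to show by induction on $p\ge q$ that a lie of class $(p,k)$ in $Z^{p-1}$ has $k\le K(p)$.

If the lie is not located, then $m_k>0$ and $p-q\ge M-m_k$, and \eqref{cond} gives the claim. If it is located, take a $Z^{p-2}$-consistent $(k+1)$-witness. Its own lie has class $(p',k')$ with $q\le p'<p$, so $k'\le K(p-1)$ by induction. The $q-1$ highest types exceed $x$, are reported truthfully, and occupy positions in $\{1,\dots,p\}\setminus\{k,k+1\}$. Hence at most $p-q-1$ liars precede position $k$. By Lemma \ref{Lfacts}(a),
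\[
k\le k'+p-q-1\le K(p-1)+p-q-1=K(p).
\]

\noindent\textsc{Step 3:} \textit{If $s\ge n-1$ and $Z^{s+1}$ contains a lie of class $(p,k)$, then $Z^s$ contains a lie with target greater than $k$.}

Suppose first that $m_k=0$ or $p<n-m_k$. Then the lie is located and position $p$ is shown. In a $Z^s$-consistent $p$-witness, the worker in position $p$ lies, since $r'_p=r_p>x>w'_p$. The workers with the $q-1$ highest types are truthful and precede her. Her target is thus at least $q$, which exceeds $k$ by Step 2.

Otherwise put $\ell=n-m_k\le p$. This position is shown, and $\ell>k+M$ by \eqref{cond}. In a $Z^s$-consistent $\ell$-witness, the worker in position $\ell$ lies, and by Lemma \ref{Lfacts}(b) at most $M$ others do. Her target is at least $\ell-M>k$.

\medskip
By Steps 2 and 3, $Z^{(n-1)+(q-1)}$ is empty.
\end{proof}

\begin{prop}\label{Prootup}
If $2d\ge n$, then $D(\alpha^d)\le\sqrt{2dL}+4n$.
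\end{prop}

\begin{proof}
Write $Y^s=Z^{d-1+s}$. Lies of origin at most $d$ are located, so as in Step 1 above all lies in $Y^0$ have origin at least $d+1$. Let $\theta(w)$ be the $d$-th highest type in $w$. Call a lie \textit{ambitious} if its target is at most $d$, or equivalently if $t>\theta(w)$. By Lemma \ref{Lfacts}(a), the own lie of a witness for an ambitious lie is ambitious.

An ambitious lie in $Y^0$ has $r_{d+1}=\theta(w)>x$, and position $d+1$ is shown to $i_k$. In a consistent $(d+1)$-witness, types of at least $\theta(w)$ can only belong to positions in $\{1,\dots,d\}\setminus\{k\}$. Therefore
\begin{equation}\label{drop}
\theta(w')<\theta(w).
\end{equation}

\noindent\textsc{Claim 1:} \textit{An ambitious lie in $Y^s$ has $x<\theta(w)-s$.}

This holds for $s=0$. The inductive step follows from \eqref{drop} by applying the claim to the own lie of a $(d+1)$-witness.

\medskip\noindent\textsc{Claim 2:} \textit{If $Y^{s+d}$ contains an ambitious lie at $w$, then $Y^s$ contains an ambitious lie at some $w^*$ with $\theta(w^*)<\theta(w)-s$.}

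Put $v=\theta(w)$, and call a type \textit{close} if it belongs to $[v-s,v)$. We need the following fact.
\begin{quote}
$(*)$ In a $Y^s$-consistent scenario with $\theta(w')<v$, no worker who reports at least $v$ has a close type.
\end{quote}
Indeed, such a worker either is truthful or makes an ambitious lie, and in the latter case Claim 1 puts her type below $v-s$.

Take a $Y^{s+d-1}$-consistent $(d+1)$-witness for the given lie. By \eqref{drop}, the worker in position $d+1$ makes an ambitious lie with report $v$. By $(*)$, there are at most $n-d-1\le d-1$ close types. So for some $e\le d-1$, the set $Y^{s+e}$ contains an ambitious lie with report $v$ at an assignment with exactly $e$ close types.

Choose such a lie with $e$ as small as possible, let $k$ be its target, and suppose $e\ge1$. The liar's type is below $v-s$ by Claim 1, so the close types are the reports in positions $k+1,\dots,k+e$. Position $k+e+1$, if it exists, is shown to $i_k$ and carries a report below $v-s$. Take a $Y^{s+e-1}$-consistent $(k+1)$-witness. Its own lie is ambitious with report $v$, so $(*)$ applies and positions $1,\dots,k$ have no close type. Position $k+1$ and the positions after $k+e$ have types below $v-s$. The own lie is thus made at an assignment with at most $e-1$ close types, contradicting the choice of $e$.

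Hence $e=0$. At the assignment $w^*$ of the chosen lie, at most $d-1$ types exceed $v$ and none lies in $[v-s,v]$. This proves Claim 2.

\medskip
A lie that is not ambitious is located, since $k+d>n$. Passing repeatedly to own lies therefore lowers the origin until an ambitious lie is reached. So if $Y^{Nd+n}$ is nonempty, $Y^{Nd}$ contains an ambitious lie. Applying Claim 2 with $s=(N-1)d,\dots,d,0$ then gives $L>dN(N-1)/2$. This fails for $N=\lceil\sqrt{2L/d}\,\rceil+1$. For this $N$ we obtain $D(\alpha^d)\le d-1+Nd+n\le\sqrt{2dL}+4n$.
\end{proof}

\subsection{Lower Bounds}

\begin{prop}\label{Plinlow}
Let $k,d\ge1$ and $k+2d\le n$. If all positions after $k+d$ are hidden from $i_k$, then $D(\alpha)>(L-2n)/(2d)$.
\end{prop}

\begin{proof}
Let $F_s$ consist of the lies with target $k$ that satisfy $x>n+ds$ and $r_{k+d}-x>ds$. Take a lie in $F_{s+1}$ and put $y=r_{k+d}$. We give two witnesses. Both keep the matching and the reports in positions $1,\dots,k+d$. In both, positions before $k$ are truthful and position $k$ has type $x$.

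For $\ell>k+d$, let all positions other than $k$ be truthful, and give each position $b>k+d$ the type $n+1-b$. The only lie is the own lie, and it belongs to $F_s$.

For $k<\ell\le k+d$, set
\[
w'_{k+e}=x-e,\qquad w'_{k+d+e}=r'_{k+d+e}=y-e\qquad(e=1,\dots,d),
\]
and $w'_b=r'_b=n+1-b$ for $b>k+2d$. The liars are in positions $k,\dots,k+d$. Each has target $k$ and a type in $[x-d,x]$. When any one of these lies is made alone, position $k+d$ reports $y-d$. So all of them belong to $F_s$.

The set $F_s$ is nonempty if $L\ge2n+2ds$: take $x=n+ds+1$ and let $r_{k+d},\dots,r_1$ be consecutive integers starting at $x+ds+1$. Observation \ref{O} completes the proof.
\end{proof}

\begin{defn}\label{Dself}
A nonempty set $C$ of classes is \textbf{self-supporting} if for each $(p,k)\in C$ there are integers $(a,q,P)$ with $1\le a\le k$ and $a\le q<P$ such that, with $h=P-q$, the following hold.
\begin{itemize}
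\item[(S1)] Either $P=p$, or $P=p+1\le n$ and position $P$ is hidden from $i_k$. In the second case, $h=1$ or $a<k$.
\item[(S2)] $C$ contains $(P-1,\max\{a,k-h+1\})$, all $(e,a)$ with $q\le e\le P-2$, and all $(n,b)$ with $a\le b\le q$.
\end{itemize}
\end{defn}

\begin{prop}\label{Prootlow}
If there is a self-supporting set, then $D(\alpha)\ge\lfloor n^{-n}\sqrt{L/3}\rfloor$.
\end{prop}

\begin{proof}
The \textit{gap} of a lie is the distance $r_p-x$ from the liar's type to the next higher type. Let $F_s$ consist of the lies whose class $(p,k)$ is in the self-supporting set $C$, whose gap is at least $n^{p+k}(s+1)$, and whose assignment satisfies $\min w\ge n^{2n}(s+1)^2$. Take a lie in $F_{s+1}$, a position $\ell$ with $k<\ell\le p$, and $(a,q,P)$ as in Definition \ref{Dself}.

If $P=p$, let $r'=r$. If $P=p+1$, obtain $r'$ by raising the hidden report in position $P$ to $r_p-1$. Either way the matching and the announcement to $i_k$ are unchanged, $r'_b<x$ for $b>P$, and
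\[
r'_P-x\ge ng,\qquad\text{where } g=n^{p+k-1}(s+1).
\]
The set $\{a,\dots,P\}\setminus\{k,\ell\}$ has $P-a-1\ge h-1$ elements. Let $E$ consist of the first $h-1$ of them. Give the positions in $E$ the types $x+g,\dots,x+(h-1)g$. Give position $k$ the type $x$ and position $\ell$ the type $\min w-n^{2n}(s+1)$. Let all other positions be truthful. This is an $\ell$-witness, and its lowest type is at least $n^{2n}(s+1)^2$.

Exactly $q-1$ of the first $P$ positions are truthful. Every misreporting worker has a type below $r'_P$ and a report of at least $r'_P$. Her report is therefore nobody's type, and her target is one plus the number of truthful positions before hers. We check that each misreport is in $F_s$.
\begin{itemize}
\item The workers in $E$ have target $a$, origins $q,\dots,P-2$, and gaps at least $g$. For each of them, origin plus target is at most $p+k-1$.
\item The worker in position $\ell$ has origin $n$, target in $[a,q]$, and gap at least $n^{2n}(s+1)$.
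\item The worker in position $k$ has class $(P-1,\max\{a,k-h+1\})$. If $h=1$, her gap is at least $ng$ and origin plus target is at most $p+k$. If $h\ge2$, her gap is $g$, and by (S1) origin plus target is at most $p+k-1$.
\end{itemize}
All these classes are in $C$ by (S2), so the witness is $F_s$-consistent. Finally, $F_s$ is nonempty when $L\ge3n^{2n}(s+1)^2$, and Observation \ref{O} applies.
\end{proof}

\subsection{The Three Cases}

Every positive integer $m$ satisfies $\binom m2\ge2m-3$. With $m=n-d$, this shows that $2d<n$ implies $\binom{n-d}2\ge n-2$. So the three cases are exclusive and exhaustive, and $2d\ge n$ in case (iii). Put $q=d+1$ and $M=n-q$.

\medskip\noindent\textsc{Case} (i): Apply Proposition \ref{Plinup}, and Proposition \ref{Plinlow} with $k=1$ and $\max\{d,1\}$ in place of $d$.

\medskip\noindent\textsc{Case} (ii): The upper bound is Proposition \ref{Prootup}. For the lower bound, note that the hypotheses force $M\ge2$. Set $\kappa(q)=1$ and $\kappa(p)=2+\binom{p-q}2$ for $p>q$. Then
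\[
\kappa(n)=2+\binom{M+1}2-M\ge n-M=q.
\]
Let $C$ consist of the classes $(p,k)$ with $p\ge q$ and $k\le\min\{q,\kappa(p)\}$. It contains all $(e,1)$ with $e\ge q$ and all $(n,b)$ with $b\le q$. We verify Definition \ref{Dself} with $a=1$ and this $q$, so that only (S1) and the first class in (S2) remain to be checked.

For $(q,1)$ and $(q+1,2)$, take $P=p+1=k+d+1$, which is hidden from $i_k$. Condition (S1) holds, and the required classes are $(q,1)$ and $(q+1,1)$, respectively. For all other classes take $P=p$. The class $(q+1,1)$ requires $(q,1)$. For $p\ge q+2$, the required class is $(p-1,\max\{1,k-(p-q-1)\})$. It is in $C$ because $\kappa(p)-\kappa(p-1)=p-q-1$ and $k\le q<p-1$. Now apply Proposition \ref{Prootlow}.

\medskip\noindent\textsc{Case} (iii): Apply Proposition \ref{Pbounded} with $m_k=\max\{0,M+1-k\}$. For $k\le M$ we have $k+m_k=n-d<n-M$ and
\[
k+\binom M2-\binom{k-1}2\le2+\binom M2=2+\binom{M+1}2-M<n-M.
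\]
So \eqref{cond} holds, and the depth is at most $2n-M-2=n+d-1$. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{T2} and Proposition \ref{Ppublic}}\label{B}

For an integer $z$, let $y(z)$ be the least integer $y\ge0$ with $\binom y2\ge z$. Counting, for each $y<M$, the values of $z$ with $y(z)>y$ gives
\begin{equation}\label{sum}
\sum_{z=1}^{\binom M2}y(z)=\sum_{y=0}^{M-1}\left[\binom M2-\binom y2\right]=\frac{M^3-M}3.
\end{equation}

\noindent\textsc{Proof of Theorem \ref{T2}}(a): For $n<9$ the bound is negative and $\alpha^{n-1}$ will do. Otherwise let $M=\lfloor\sqrt n\rfloor\ge3$. Put
\[
m_k=M-y\left(k+\binom M2-(n-M-1)\right)\quad\text{for }k\le n-M-1,
\]
and $m_k=0$ for larger $k$. Then $0\le m_k\le M$. Show $i_k$ exactly the positions $k,\dots,n-m_k$. Since $M\ge3$,
\[
\binom M2-\binom{M-m_k}2=\frac{m_k(2M-m_k-1)}2\ge m_k,
\]
so \eqref{cond} follows from the definition of $y$. By Proposition \ref{Pbounded}, the depth is at most $2n-2$. By \eqref{sum},
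\[
H(\alpha,r)=\sum_km_k\ge M(n-M-1)-\frac{M^3-M}3\ge\frac23n^{3/2}-3n.\tag*{$\blacksquare$}
\]

\noindent\textsc{Proof of Theorem \ref{T2}}(b): We proceed in three steps.

\medskip\noindent\textsc{Step 1:} \textit{Reduction to a positional rule.} Let $L'=3n^{2n}(s+1)^2$. Color each $n$-element subset of $T$ by the list of position sets that $\alpha$ discloses to the firms when this subset is reported. There are at most $2^{n^2}$ colors. Ramsey's (1930) theorem provides $L_0(n,s)$ such that, for $L\ge L_0(n,s)$, some $T'\subseteq T$ of size $L'$ has all its $n$-element subsets of one color. On $T'$ the rule is positional, and by Observation \ref{O} its depth is at most $s$. Only the order of types matters, so by Proposition \ref{Prootlow} it has no self-supporting set. We bound $H$ for this positional rule.

For $k<n$, let $q_k$ be the least $p$ with $k<p<n$ such that position $p+1$ is hidden from $i_k$, and let $q_k=n$ if there is none. Put $m_k=n-q_k$. At most $m_k+1$ lower reports are hidden from $i_k$, so it suffices to prove $\sum_km_k\le\frac23n^{3/2}$.

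Call a pair $(a,k)$ \textit{admissible} if $a\le k$ and $q_a\le q_k<n$. For such a pair define
\[
\rho_{a,k}(p)=k+\binom{p-q_a}2-\binom{q_k-q_a}2,\qquad q_k\le p\le n.
\]

\noindent\textsc{Step 2:} \textit{For each $u\le n-1$, the intervals $[k,\rho_{a,k}(n)]$ of the admissible pairs with $a\ge u$ do not cover $\{u,\dots,n-1\}$.}

Suppose they do. Let $C$ consist of the classes $(p,k')$ such that $p\ge q_k$ and $k\le k'\le\rho_{a,k}(p)$ for some admissible pair with $a\ge u$. Then $C$ contains $(n,b)$ for all $u\le b\le n-1$. We obtain a contradiction by showing that $C$ is self-supporting. Take $(p,k')\in C$ and an associated pair $(a,k)$.

If $p=q_k$, then $k'=k$, and the triple $(k,p,p+1)$ satisfies (S1) and (S2).

If $p>q_k$, put $h=1+\min\{k'-k,\,p-q_a-1\}$ and use the triple $(a,p-h,p)$. Since $p-h\ge q_a>a$, the classes $(e,a)$ in (S2) belong to $C$ through the pair $(a,a)$. It remains to consider $(p-1,k'')$, where
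\[
k''=k'-h+1=\max\{k,\ k'-(p-q_a-1)\}.
\]
As $\rho_{a,k}(p)-\rho_{a,k}(p-1)=p-q_a-1$, we have $k\le k''\le\rho_{a,k}(p-1)$. Moreover $k''<p-1$. This is clear if $k''=k$, since $k<q_k$. If $k''>k$, then $\rho_{a,k}(p-1)>k$ forces $p-q_a-1\ge2$, so $k''\le k'-2$. Thus $(p-1,k'')\in C$.

\medskip\noindent\textsc{Step 3:} \textit{Counting.} Start with $u=1$, let $B$ be the least integer in $\{u,\dots,n-1\}$ left uncovered in Step 2, and repeat with $u=B+1$. This partitions $\{1,\dots,n-1\}$ into blocks $\{u,\dots,B\}$.

Consider a block with $N$ elements. We have $m_B=0$, since otherwise the pair $(B,B)$ would cover $B$. Let $M=m_a$ be the largest value of $m_k$ in the block, and assume $M>0$. For $a\le k<B$,
\[
k+\binom M2-\binom{M-m_k}2<B.
\]
This is trivial if $m_k=0$, and otherwise the left side is $\rho_{a,k}(n)$. Taking $k=a$ gives $B-a>\binom M2$. We may therefore take $k=B-1-\binom M2+z$ for each $z=1,\dots,\binom M2$, and obtain $M-m_k\ge y(z)$. By \eqref{sum},
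\[
\sum_{k=u}^Bm_k\le M(N-1)-\frac{M^3-M}3\le MN-\frac{M^3}3\le\frac23N^{3/2}.
\]
Summing over blocks gives $\sum_km_k\le\frac23n^{3/2}$. \hfill$\blacksquare$

\medskip\noindent\textsc{Proof of Proposition \ref{Ppublic}:} If $\{r_2,\dots,r_n\}$ is announced, every lie is located. In any consistent witness the worker in position $k$ lies, since $r'_k>r'_{k+1}=r_{k+1}>x$. By Lemma \ref{Lfacts}(c), the least origin rises in every round, so $Z^{n-1}=\emptyset$.

For the second statement, pass to the positional rule on $T'$ from Step 1 above and identify $T'$ with $\{1,\dots,L'\}$. Position $n$ must be shown, by Proposition \ref{Plinlow} with $k=n-2$ and $d=1$.

Suppose a position $b$ with $3\le b\le n-1$ is hidden. Put $a=b-2$ and $q=b-1$. The classes $(p,a)$ with $p\ge q$, together with the classes $(p,a+1)$ with $p\ge q+2$, form a self-supporting set: take $P=q+1$ for $(q,a)$ and $P=p$ otherwise. This contradicts Step 1.

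Finally, suppose positions $1$ and $2$ are both hidden, and take a lie of class $(2,1)$ with $x-1>r_3$. The truthful scenario with types $x,x-1,r_3,\dots,r_n$ is a $2$-witness in every round, so this lie is never eliminated. Hence at most one position is hidden. \hfill$\blacksquare$

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Abreu, D. and H. Matsushima (1992): ``Virtual Implementation in Iteratively Undominated Strategies: Complete Information,'' \textit{Econometrica}, 60, 993--1008.

Bikhchandani, S. (2017): ``Stability with One-Sided Incomplete Information,'' \textit{Journal of Economic Theory}, 168, 372--399.

Chakraborty, A., A. Citanna, and M. Ostrovsky (2010): ``Two-Sided Matching with Interdependent Values,'' \textit{Journal of Economic Theory}, 145, 85--105.

Dimitrov, D. and D. Majumdar (2025): ``Incomplete Information and Matching of Likes: A Mechanism Design Approach,'' arXiv:2512.18764.

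Glazer, J. and R. W. Rosenthal (1992): ``A Note on Abreu--Matsushima Mechanisms,'' \textit{Econometrica}, 60, 1435--1438.

Gonczarowski, Y. A. and C. Thomas (2022): ``Structural Complexities of Matching Mechanisms,'' arXiv:2212.08709.

Grossman, S. J. (1981): ``The Informational Role of Warranties and Private Disclosure about Product Quality,'' \textit{Journal of Law and Economics}, 24, 461--483.

Hu, G. and Y. Li (2026): ``Vertical Assignment with Costly Verification,'' arXiv:2612.01204.

Liu, Q., G. J. Mailath, A. Postlewaite, and L. Samuelson (2014): ``Stable Matching with Incomplete Information,'' \textit{Econometrica}, 82, 541--587.

Milgrom, P. R. (1981): ``Good News and Bad News: Representation Theorems and Applications,'' \textit{Bell Journal of Economics}, 12, 380--391.

Pomatto, L. (2022): ``Stable Matching under Forward-Induction Reasoning,'' \textit{Theoretical Economics}, 17, 1619--1649.

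Ramsey, F. P. (1930): ``On a Problem of Formal Logic,'' \textit{Proceedings of the London Mathematical Society}, 30, 264--286.

Saran, R. (2016): ``Bounded Depths of Rationality and Implementation with Complete Information,'' \textit{Journal of Economic Theory}, 165, 517--564.

Segal, I. (2007): ``The Communication Requirements of Social Choice Rules and Supporting Budget Sets,'' \textit{Journal of Economic Theory}, 136, 341--378.

\endgroup
\end{document}
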